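# The Seeded Task Completion Problem and the Price of Randomness in Crash-Resilient Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Known crash-resilient simulations for the congested clique treat deterministic algorithms, or assume that the random bits are stored in advance. We ask what it costs when the $n$ nodes must supply the randomness themselves. Up to $\alpha n$ nodes crash, for a constant $0<\alpha<1$, and they are chosen by an adaptive adversary that sees every coin tossed so far.

We introduce *Seeded Task Completion*, in which $M$ tasks must all be completed under one common seed that avoids a small unknown bad set. Its round complexity is $\Theta(M^{1/3}+M/n)$, up to factors polylogarithmic in $n$.

The lower bound comes from a *waist theorem for crash adversaries*. With about $\sqrt{nk}\log n$ crashes per round, an adversary can pin $k$ additive statistics of any protocol to values chosen before the execution, up to the contributions of the nodes that it silences.

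As an application, a $T$-round randomized algorithm with polynomially small error and a unique correct output can be simulated in $\tilde O(n^{1/3}T^{2/3}+T^2)$ rounds, given coded inputs of $O(n\log n)$ bits per node. For polylogarithmic $T$, this beats the $\tilde\Theta(\sqrt n)$ rounds needed for consensus, and it is optimal among black-box simulations up to polylogarithmic factors. With several correct outputs the answer changes. A non-explicit search problem needs no communication without faults, yet unconditionally needs $\tilde\Omega(\sqrt n)$ rounds under crashes.

## 1 Introduction

A network survives crashes by repeating work. When a node disappears in the middle of a job, another node does the job again, and it does not matter whose copy is used. Fischer and Gelles [FG26] turn this principle into a general tool for the congested clique [LPPP05]. They complete $M$ tasks in $O(\lceil M/n\rceil\log n)$ rounds despite $\alpha n$ crashes. From this they derive an $O(T^2\log n+T\log^2n)$-round simulation of any deterministic $T$-round algorithm.

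Randomization breaks the principle. Two nodes that do the same job with their own coins get different results. Results of different coins usually cannot be combined; think of the pieces of a sketch computed with different hash functions. In the terminology of [FG26], randomized tasks are not *idempotent*. The earlier compiler of Censor-Hillel, Fischer, Gelles, and Soto [CFGS25] avoids the issue by making the random bits part of the coded input. This leaves a basic question: *what does it cost to protect a randomized algorithm if nobody provides its randomness?*

**Seeded Task Completion and Prior Work.** The task completion problem goes back to Dwork, Halpern, and Waarts [DHW92]. We isolate the new difficulty in a variant of it. There are polynomially many *seeds*, each with its own $M$ tasks. An unknown set containing at most an $n^{-3}$ fraction of the seeds is *bad*. The network must complete all the tasks of at least one good seed.

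As in [CFGS25], the adversary is adaptive and has full information. The obvious solution is to agree on a random seed and then run [FG26]. Bar-Joseph and Ben-Or [BB98] showed that consensus takes $\tilde\Theta(\sqrt n)$ rounds against this adversary. At the other extreme, every node could work alone on its own seed, which takes $M$ rounds. Our main result locates the optimum.

**Theorem 1.1.** *Fix $\alpha\in(0,1)$, and let an adaptive full-information adversary crash up to $\alpha n$ nodes. Seeded task completion with $M$ unit-time tasks per seed can be solved with high probability in*
$$O\big((M^{1/3}+M/n+\log n)\log n\big)$$
*rounds. Every algorithm that succeeds with probability $2/3$ needs $\Omega(M^{1/3}/\log n+M/n)$ rounds, even with unbounded messages.*

Thus $n$ tasks take $O(\log n)$ rounds if they are deterministic, and $\tilde\Theta(n^{1/3})$ rounds if they must share a random seed. The same exponent governs the simulation of randomized algorithms.

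**Theorem 1.2.** *Consider the same adversary. Let $\mathcal A$ be a $T$-round randomized congested-clique algorithm with error at most $n^{-4}$. Its inputs and outputs have $O(n\log n)$ bits per node and are stored in coded form.*

1. *If every input has a unique correct output, $\mathcal A$ can be simulated with high probability in $\tilde O(n^{1/3}T^{2/3}+T^2)$ rounds. For constant $T$, the bound is $O(n^{1/3}\log^{4/3}n)$. Every black-box simulation (Section 5.1) needs $\Omega(n^{1/3}/\log^{4/3}n)$ rounds, already for constant-round algorithms for decision problems.*
2. *In general, $\mathcal A$ can be simulated with high probability in $\tilde O(\sqrt n+T^2)$ rounds. There is a non-explicit search problem that a fault-free randomized algorithm solves without communication, and for which every crash-resilient algorithm needs $\Omega(\sqrt n/\log^{3/2}n)$ rounds.*

The upper bound in part 2 is essentially the routine combination of [BB98] and [FG26]. To our knowledge, it is the best bound that prior work yields for part 1 as well. Our simulations are non-uniform, and local computation is free. We claim tightness only for polylogarithmic $T$.

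### 1.1 Our Techniques

**A short list instead of one seed.** Split the nodes into groups of size $g$, and let each group agree on its own seed in $\tilde O(\sqrt g)$ rounds. Then complete the tasks of all $n/g$ seeds in $\tilde O(M/g+1)$ rounds. The two costs balance at $g=M^{2/3}$. Most of this paper shows that nothing does better.

**Why the lower bound is delicate.** In $r$ rounds, up to $nr/M$ seeds can be completed, and the adversary must make *all* of them bad. It can only suppress coins, and cannot change them. Suppose that every node adopts the seed of the first node that it hears from. Suppression leaves a choice among at most $n$ random seeds, and all of them are probably good. The adversary must instead use partial deliveries to keep the nodes divided among many seeds, round after round.

**A waist theorem.** We use the localization method behind Gromov's waist inequality [Gro03]. A Borsuk–Ulam theorem cuts a convex space into almost $k$-dimensional pieces, called pancakes, on which a given $k$-dimensional functional takes the same value. Three steps adapt it to crashes.

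First, we realize coins as the signs of a log-concave vector whose potential is sharply curved near zero. For this measure, an average pancake determines all but $O(\sqrt{Dk}\log D)$ of $D$ coins.

Second, we write a node's random choice as a knockout tournament of fair coins. This makes the bound independent of the number of coins that a node tosses.

Third, we crash the undetermined nodes gradually, so that the whole execution depends continuously on the pancakes. One application of the Borsuk–Ulam theorem then gives a strategy for all rounds, and this strategy never looks at future coins.

The adversary pays about $r\sqrt{nk}$ crashes in total. With $k\approx nr/M$, it can afford this while $r^3\lesssim M$.

### 1.2 Application: Robust Simulation of Randomized Algorithms

We run the deterministic simulation once for each seed on the list. If the correct output is unique, the nodes need not agree on which run to use, since all successful runs store the same codewords. If it is not unique, this freedom is lost, and the waist theorem shows that the loss is inherent.

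For the black-box lower bound, we build an algorithm in which trying a single seed takes a constant fraction of a round of the entire network. A simulation can then try only a few seeds, and the adversary makes all of them bad.

### 1.3 Other Related Work

The closest lower bound is that of [BB98], which treats one binary decision by a valency argument. Haitner and Karidi-Heller [HK20] attack full-information coin flipping, and Efron [Efr26] proves a near-optimal bound for Byzantine agreement. Their adversaries may replace messages, which ours cannot. Chaudhuri, Herlihy, Lynch, and Tuttle [CHLT00] use topology for deterministic $k$-set agreement. Running consensus in disjoint groups is a standard approach to that problem.

The pancake method is due to Gromov [Gro03]; see also [Mem11, Kla17]. Our counting of oracle guesses is in the style of Chung, Ho, and Sun [CHS20]. Non-explicit congested-clique lower bounds by counting appear in [DKO14].

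Censor-Hillel and Soto [CS25] allow a few crash-free rounds at the start. A seed can be broadcast during those rounds, so our lower bounds do not apply to their model.

### 1.4 Paper Outline

Section 2 gives the model and the results that we use. Section 3 proves the waist theorem. Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.2. Appendix A contains proofs of two standard lemmas.

## 2 Preliminaries

We assume that $n$ is sufficiently large. Hidden constants may depend on $\alpha$, and $\tilde O$ hides factors polylogarithmic in $n$. We write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$, and $\mathbb S^k$ for the unit sphere in $\mathbb R^{k+1}$.

### 2.1 Network, Crashes, and the Adversary

The nodes are $1,\dots,n$. In each round, every live node tosses finitely many private coins, computes, and prepares an $O(\log n)$-bit message for every node, itself included. The adversary then chooses which nodes crash, and which of their prepared messages are sent.

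The adversary knows the protocol, the inputs, and all coins up to and including the current round. It does not know future coins, and it crashes at most $\alpha n$ nodes overall. There is no common coin. Protocols run for a fixed number of rounds, and their success probability is measured against the worst adversary.

The *state* of a live node in round $i$ consists of its identity, the number $i$, its input, its coins in rounds $1,\dots,i$, and the messages that it received earlier. The state determines what the node does in that round. A node is *muted* if it crashes and none of its prepared messages is sent. A state that occurs in an execution is *effective* if its node is not muted in that round.

In a *prefix* crash pattern, the last messages of each crashing node are sent to an initial segment $\{1,\dots,t\}$ of the nodes, where $0\le t\le n$.

As in [FG26], inputs and outputs are encoded with a fixed erasure code. Each node holds one $O(\log n)$-bit symbol, or *share*, of each codeword. Any $(1-\alpha)n$ shares determine the codeword. A string is *stored* if every live node holds its shares. Inputs are stored at the start, and outputs must be stored at the end.

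**Theorem 2.1** ([FG26, Theorems 4.1 and 5.1]). *Deterministically, and despite $\alpha n$ crashes:*

*(a) $M$ unit-time tasks that are independent, idempotent and executor-safe can be completed in $O(\lceil M/n\rceil\log n)$ rounds.*

*(b) A deterministic $T$-round algorithm with inputs and outputs of $O(n\log n)$ bits per node can be simulated in $O(T^2\log n+T\log^2n)$ rounds.*

### 2.2 The Seeded Task Completion Problem

Let $b=\lceil6\log n\rceil$, and let $S=\{0,1\}^b$ be the set of seeds. There is a task $(s,j)$ for every $s\in S$ and $j\in[M]$. In each round, a node may attempt one task. The attempt succeeds if the node does not crash in that round, and fails if the node is muted. In the remaining case, either outcome is allowed. Tasks may be repeated and may be performed in any order.

A set $\mathcal B\subset S$ of at most $|S|/n^3$ bad seeds is fixed before the execution. The nodes receive no information about it. The algorithm succeeds if, for some $s\notin\mathcal B$, all $M$ tasks of $s$ are completed.

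### 2.3 Antipodal Trees and Log-Concave Measures

An *antipodal tree* of depth $\ell$ is a complete binary tree whose edges are labelled by points of $\mathbb S^k$, where the two edges below each vertex have opposite labels. A *branch* is the sequence of labels on a path from the root to a leaf.

**Lemma 2.2** (Gromov [Gro03]). *Let $k\ge1$. For every continuous $F:(\mathbb S^k)^\ell\to\mathbb R^k$, there is an antipodal tree on all of whose branches $F$ has the same value.*

The usual statement concerns convex partitions [Kla17, Theorem 3.1]. The same proof gives this form, and we repeat it in Appendix A.

We also use three facts. The first two concern a log-concave real random variable $Y$ with standard deviation $\sigma>0$ [LV07, Lemmas 5.5 and 5.7].

- **(F1)** The density of $Y$ is at most $1/\sigma$. Hence $\mathbb E|Y-t|\ge\sigma/4$ for every $t$.
- **(F2)** For $L>1$, we have $\Pr[|Y-\mathbb EY|>L\sigma]\le e^{1-L}$.
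- **(F3)** (Brascamp–Lieb [BL76].) Let $y$ have density proportional to $e^{-W}$ on a convex polyhedron in $\mathbb R^D$, where $W$ is smooth and $\nabla^2W\succ0$. Then $\operatorname{Cov}(y)\preceq\mathbb E[(\nabla^2W(y))^{-1}]$.

## 3 A Waist Theorem for Crash Adversaries

**Theorem 3.1.** *There is $\epsilon=\epsilon(\alpha)\in(0,1)$ such that the following holds whenever $kr^2\log^2n\le\epsilon n$. Take any $r$-round protocol with fixed inputs, and any map $\phi$ from states to $\mathbb R^k$. There are a vector $z\in\mathbb R^k$ and an adversary that uses prefix crash patterns such that, with probability at least $0.99$,*
$$\sum_X\theta_X\,\phi(X)=z .$$
*Here $X$ ranges over the states that occur in the execution. The weights $\theta_X\in[0,1]$ may depend on the execution, and $\theta_X=1$ for every effective $X$.*

*Messages may have any finite length. A node's coins may follow any finite distribution that depends on its own history.*

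### 3.1 Predicting Fair Coins

The first lemma attaches predictions of $D$ coins to every possible branch. Whichever tree is later chosen, one can follow a branch on which the predictions are almost surely not wrong, and few of them are hesitant.

**Lemma 3.2.** *Let $D>k\ge1$. There are an integer $\ell$ and a continuous map $\beta:(\mathbb S^k)^\ell\to[-1,1]^D$ with the following property. For every antipodal tree of depth $\ell$, a uniform $x\in\{\pm1\}^D$ can be coupled with a branch $\mathbf v$ of the tree so that:*

1. $\Pr[\exists j:\ x_j\beta_j(\mathbf v)<0]\le D^{-3}$;
2. $\mathbb E\,|\{j:|\beta_j(\mathbf v)|<1\}|\le24(1+4\ln D)\sqrt{Dk}$.

*Proof.* Set $L=1+4\ln D$ and $p=L\sqrt{k/D}$. Define
$$V(t)=\int_0^t\arctan(u/p)\,du,\qquad\text{so that}\qquad V''(t)=\frac p{t^2+p^2}.$$
Let $y\in\mathbb R^D$ have independent coordinates with density proportional to $e^{-V}$, and call its law $\mu$. Since $0\le V(t)\le\pi|t|/2$, each coordinate has density at most $1$. Since $V$ is even, the signs $x_j=\operatorname{sgn}y_j$ are independent fair coins.

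**The cuts.** By compactness, there are $(k+1)$-dimensional subspaces $E_1,\dots,E_Q$ of $\mathbb R^D$ with the following property. For every $(k+1)$-dimensional subspace $U$, there is an $E_q$ all of whose unit vectors have a projection of length at least $1/2$ on $U$.

We run through $E_1,\dots,E_Q$ for $N$ cycles, where $N$ is chosen below, and set $\ell=NQ$. At step $t$, we identify $\mathbb S^k$ with the unit sphere of the current subspace by a fixed linear isometry. A sequence $\mathbf v=(v_1,\dots,v_\ell)$ then defines pieces
$$P_0=\mathbb R^D,\qquad P_t=P_{t-1}\cap\{y:\langle v_t,y\rangle\ge h_t\},$$
where $h_t$ is the median of $\langle v_t,y\rangle$ under $\mu$ conditioned on $P_{t-1}$. Each piece is a convex polyhedron, and $\mu(P_t)=2^{-t}$.

Let $m_j$ and $\sigma_j>0$ be the mean and standard deviation of $y_j$ conditioned on $P_\ell$. Define
$$\beta_j(\mathbf v)=\operatorname{sgn}(m_j)\cdot\operatorname{clip}\Big(\frac{|m_j|}{L\sigma_j}-1\Big).$$
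The medians are unique and hyperplanes have measure zero. By induction on $t$, the indicator of $P_t$ therefore converges almost everywhere when $\mathbf v$ converges. Dominated convergence shows that $\beta$ is continuous.

Opposite labels give complementary halves. Thus the branches of an antipodal tree partition $\mathbb R^D$ up to a null set. We couple $x$ with the branch whose piece contains $y$. All expectations over pieces below refer to this random branch.

**The pieces are flat.** For a piece $P$, let $\Sigma(P)$ be its conditional covariance matrix. Let $\Phi(P)$ be the sum of all but the $k$ largest eigenvalues of $\Sigma(P)$. Equivalently, $\Phi(P)$ is the least mean squared distance from a $k$-dimensional affine subspace. Hence $\mathbb E\,\Phi(P_t)$ is non-increasing in $t$.

Let $\rho_t=v_t^{\mathsf T}\Sigma(P_{t-1})v_t$. By (F1), the means of the two halves at step $t$ are at distance at least $\sqrt{\rho_t}/2$. By the law of total variance, the cut lowers the expected trace of $\Sigma$ by at least $\rho_t/16$. Therefore
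$$\sum_t\mathbb E\rho_t\le16\operatorname{tr}\Sigma(P_0).$$

Let $P$ be the piece at the end of some cycle, and let $U$ be spanned by its top $k+1$ eigenvectors. Take the step $t$ of this cycle whose subspace is close to $U$ in the above sense. Then $v_t^{\mathsf T}\Sigma(P)v_t\ge\Phi(P)/(4D)$. The piece $P$ has at least a $2^{-Q}$ fraction of the mass of $P_{t-1}$, so $\Sigma(P_{t-1})\succeq2^{-Q}\Sigma(P)$. It follows that $\Phi(P)\le4D2^Q\rho_t$.

Summing over the cycles and using monotonicity gives
$$N\cdot\mathbb E\,\Phi(P_\ell)\le64D2^Q\operatorname{tr}\Sigma(P_0).$$
We choose $N$ so large that $\mathbb E\,\Phi(P_\ell)\le p$. This choice does not depend on the tree.

**Property 1.** If $x_j\beta_j<0$, then $|y_j-m_j|\ge|m_j|>L\sigma_j$. Conditioned on the piece, $y_j$ is log-concave. By (F2), this event has probability at most $D^{-4}$. Take a union bound over $j$.

**Property 2.** Write $\Sigma=\Sigma(P_\ell)$ and $\Phi=\Phi(P_\ell)$. By (F3), $\Sigma\preceq\Lambda$, where $\Lambda$ is diagonal and
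$$\Lambda_{jj}=\frac{m_j^2+\sigma_j^2+p^2}p\ge p .$$
Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ is the part given by the top $k$ eigenvalues. The matrix $\Lambda^{-1/2}\Sigma'\Lambda^{-1/2}$ has rank at most $k$ and eigenvalues at most $1$. Also, $\operatorname{tr}(\Lambda^{-1}\Sigma'')\le\Phi/p$. Hence
$$\sum_j\frac{\sigma_j^2}{\Lambda_{jj}}\le k+\frac\Phi p,\tag{1}$$
and the expectation of the right-hand side is at most $2k$.

An index with $|\beta_j|<1$ satisfies $|m_j|<2L\sigma_j$. There are two cases.

- If $\sigma_j\ge p/L$, then $\Lambda_{jj}\le6L^2\sigma_j^2/p$. The index contributes at least $p/(6L^2)$ to (1). The expected number of such indices is at most $12L^2k/p$.
- If $\sigma_j<p/L$, then $|m_j|<2p$. By Chebyshev's inequality, $|y_j|\le3p$ holds with probability at least $1/2$ given the piece. Unconditionally, $\Pr[|y_j|\le3p]\le6p$. The expected number of such indices is at most $12pD$.

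Both bounds equal $12L\sqrt{Dk}$. ∎

### 3.2 Predicting Arbitrary Choices

A *hint* over a finite set $\Omega$ is a vector $c\,e_\omega\in\mathbb R^\Omega$, where $c\in[0,1]$ and $e_\omega$ is a standard basis vector. We call $c$ its *confidence* and $\omega$ its *value*. A hint is *wrong* about $X\in\Omega$ if $c>0$ and $\omega\ne X$. A continuously varying hint can change its value only by passing through confidence zero.

**Lemma 3.3.** *Let $n>k\ge1$, and let $\Omega_1,\dots,\Omega_n$ be finite sets. There are an integer $\ell$ and a continuous map that takes distributions $\nu_u$ on $\Omega_u$ and a sequence $\mathbf v\in(\mathbb S^k)^\ell$, and returns hints $c_ue_{\omega_u}$ for $u\in[n]$. For all $\nu_1,\dots,\nu_n$ and every antipodal tree of depth $\ell$, independent samples $X_u\sim\nu_u$ can be coupled with a branch so that:*

1. *with probability at least $1-2n^{-3}$, no hint is wrong about its $X_u$;*
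2. $\mathbb E\,|\{u:c_u<1\}|=O(\sqrt{nk}\log n)$, *with an absolute constant.*

*Proof.* Choose $d$ with $4|\Omega_u|2^{-d}\le1/n$ for all $u$. Give each $u$ a *tournament*: a complete binary tree of depth $d$ with an independent fair sign at every internal vertex. Following the signs from the root gives the *true path* of $u$.

Identify the leaves with the dyadic intervals of length $2^{-d}$ in $[0,1)$. Let $U_u$ be uniform in the interval at the end of the true path. Partition $[0,1)$, in a fixed order, into intervals $[a_\omega,a'_\omega)$ of lengths $\nu_u(\omega)$. Let $X_u$ be the $\omega$ whose interval contains $U_u$. The $X_u$ are independent and have the required laws.

To a leaf $w$ with interval $[t,t+2^{-d})$, attach the hint
$$\lambda_{u,w}=\sum_\omega\operatorname{clip}\big(2^d\min\{t-a_\omega,\ a'_\omega-t-2^{-d}\}\big)\,e_\omega .$$
It is continuous in $\nu_u$. The coefficient of $e_\omega$ is positive only if the leaf lies inside the interval of $\omega$. So the hint at the true leaf is never wrong. Its confidence is $1$ unless $U_u$ is within $2^{1-d}$ of an endpoint of its interval $[a_\omega,a'_\omega)$, which has probability at most $1/n$.

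Together, the tournaments have $D_j=n2^j$ signs at depth $j$. Apply Lemma 3.2 to these levels in the order $j=d-1,\dots,0$, using consecutive blocks of $\mathbf v$. For each block, use a fresh coupling for the subtree of the antipodal tree that has been reached. This gives a prediction $\beta_a$ for every internal tournament vertex $a$. The hint for $u$ is
$$\sum_w\Big(\prod_{a\text{ above }w}\max\{0,\ \varepsilon_{a,w}\beta_a\}\Big)\lambda_{u,w},$$
where $\varepsilon_{a,w}$ is the sign that leads from $a$ toward $w$. At most one product is nonzero, so this is a hint. It is continuous in the distributions and in $\mathbf v$.

With probability at least $1-\sum_jD_j^{-3}\ge1-2n^{-3}$, no prediction has the wrong sign. In that event, only the true leaf can have a nonzero product, which proves property 1. Moreover, this product is $1$ unless the true path meets a vertex with $|\beta_a|<1$.

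The signs at depths less than $j$ are sampled after the predictions at depth $j$, and are independent of them. Thus a given vertex at depth $j$ lies on its true path with probability $2^{-j}$, conditioned on those predictions. The expected number of hints with confidence below $1$ is at most
$$2n^{-2}+1+\sum_{j\ge0}2^{-j}\cdot24\big(1+4\ln(n2^j)\big)\sqrt{n2^jk}=O(\sqrt{nk}\log n).\qquad∎$$

### 3.3 Completing the Proof of the Waist Theorem

Let $\Omega_{i,u}$ consist of the possible states of node $u$ in round $i$, together with a symbol $\dagger$ for a dead node. Set $\phi(\dagger)=0$.

**From hints to the next round.** Suppose that we are given hints $c_ue_{\omega_u}$ over the sets $\Omega_{i,u}$. Let $\bar c_u=c_u$ if $\omega_u\ne\dagger$, and $\bar c_u=0$ otherwise. Define
$$\theta_u=\operatorname{clip}(3\bar c_u),\qquad s_u=\operatorname{clip}(3\bar c_u-1),\qquad a_u=\operatorname{clip}(3\bar c_u-2).$$
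Consider the following experiment, in which all choices are independent.

1. Node $u$ survives with probability $a_u$.
2. The message that state $\omega_u$ prepares for $v$ is sent with probability $\operatorname{clip}(ns_u-v+1)$.
3. Each surviving node $v$ extends $\omega_v$ by the messages sent to it and by its next coins. Every other node gets the symbol $\dagger$.

The resulting elements of the sets $\Omega_{i+1,v}$ are independent across $v$. Call their laws $\nu_{i+1,v}$. These laws depend continuously on the hints, because every probability that involves the value $\omega_u$ vanishes at $c_u=0$.

Steps 1 and 2 describe a legal prefix crash pattern. If $a_u>0$, then $s_u=1$ and all messages of $u$ are sent. In general, the messages to $v\le ns_u$ are sent, those to $v\ge ns_u+1$ are not, and at most one receiver lies in between. Finally, if any message of $u$ is sent, then $s_u>0$ and hence $\theta_u=1$.

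**The functional.** Let $\ell_i$ be the length given by Lemma 3.3 for the sets $\Omega_{i,1},\dots,\Omega_{i,n}$. Split $\mathbf v\in(\mathbb S^k)^{\ell_1+\dots+\ell_r}$ into $r$ blocks. Let $\nu_{1,u}$ be the law of the first state of $u$.

Inductively, Lemma 3.3 turns the laws $\nu_{i,u}$ and the $i$-th block into hints for round $i$. The experiment turns these hints into the laws $\nu_{i+1,u}$. Therefore
$$F(\mathbf v)=\sum_{i,u}\theta_{i,u}\,\phi(\omega_{i,u})$$
is a continuous map into $\mathbb R^k$. By Lemma 2.2, there is an antipodal tree $\mathcal T$ on all of whose branches $F$ has the same value $z$.

**The adversary.** The adversary walks down $\mathcal T$, one block per round. In round $i$, it sees the actual states $X_{i,u}$, with $X_{i,u}=\dagger$ for dead nodes. It takes the coupling of Lemma 3.3 for the laws $\nu_{i,u}$ and the next $\ell_i$ levels below its current vertex. It samples the next block from this coupling, conditioned on the states that it sees.

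If some resulting hint is wrong, the adversary gives up and crashes no more nodes. Otherwise, it carries out steps 1 and 2 of the experiment on the real network. This is possible because every node with $\bar c_u>0$ is alive and is in state $\omega_u$.

Condition on the history up to the moment just before these steps. The real states in round $i+1$ then have exactly the product law $\prod_u\nu_{i+1,u}$. So the guarantees of Lemma 3.3 apply in every round that the adversary reaches without giving up.

The adversary gives up with probability at most $2rn^{-3}\le2n^{-2}$. A live node crashes only if its hint has confidence below $1$. The expected number of crashes is therefore $O(r\sqrt{nk}\log n)=O(\sqrt\epsilon\,n)$, which is at most $\alpha n/200$ for small $\epsilon$.

We also let the adversary give up when its next move would exceed $\alpha n$ crashes. By Markov's inequality, it never gives up with probability at least $0.99$. In that event, it follows a full branch of $\mathcal T$, and $\omega_{i,u}=X_{i,u}$ whenever $\theta_{i,u}>0$. Hence $\sum_{i,u}\theta_{i,u}\phi(X_{i,u})=z$. Every effective state sends a message, so its weight is $1$. ∎

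### 3.4 Popular Seeds Are Predictable

We apply Theorem 3.1 to a count-min sketch [CM05] of the work done on each seed.

**Corollary 3.4.** *Suppose that each state of an $r$-round protocol with fixed inputs* charges *a finite multiset of seeds. Suppose also that the total charge in any execution is at most $W>0$. Let $\kappa\ge1$ be an integer with $2b\kappa r^2\log^2n\le\epsilon n$.*

*There are a set $\mathcal B$ of fewer than $n$ seeds and an adversary that uses prefix crash patterns such that the following holds with probability at least $0.99$. Every seed that effective states charge at least $W/\kappa$ times lies in $\mathcal B$.*

*Proof.* Let $k=2b\kappa$, so $4\le k<n$. Choose random functions $h_1,\dots,h_b:S\to[2\kappa]$. Fix sets $Q_1,\dots,Q_b\subseteq[2\kappa]$, each of size at most $\kappa$. Each seed independently satisfies $h_a(s)\in Q_a$ for all $a$ with probability at most $2^{-b}$. The probability that $k$ seeds do so is at most $\binom{2^b}k2^{-bk}\le1/k!$.

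There are at most $2^k<k!$ choices of the sets $Q_a$. We may thus fix the functions so that, for every choice, fewer than $k$ seeds satisfy all $b$ conditions.

Let $\phi(X)$ be the $b\times2\kappa$ array whose entry $(a,q)$ counts the charges of $X$ to seeds with $h_a(s)=q$. Take $z$ and the adversary from Theorem 3.1. Since $z$ is attained in some execution, it is nonnegative and each of its rows sums to at most $W$. So $Q_a=\{q:z_{a,q}\ge W/\kappa\}$ has at most $\kappa$ elements.

Let $\mathcal B=\{s:h_a(s)\in Q_a\text{ for all }a\}$. When the adversary succeeds, the effective charge of each seed $s$ is at most $z_{a,h_a(s)}$ for every $a$. The claim follows. ∎

## 4 The Complexity of Seeded Task Completion

### 4.1 Algorithm Description

We use a simple consensus protocol in the style of [Ben83, BB98]. Its proof is in Appendix A.

**Lemma 4.1.** *A group of at most $g$ nodes, each holding a bit, can run an $O(\sqrt g+\log n)$-round protocol with the following guarantees under any number of crashes. The final bit of each survivor is the initial bit of some participant. With probability at least $1-n^{-4}$, all survivors have the same final bit.*

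Partition the nodes into $N=\lceil n/g\rceil$ fixed groups of size at most $g$. Algorithm 1 produces a list with one seed per group.

> **Algorithm 1: Building a list of seeds (code for node $v$)**
>
> 1. Choose a uniformly random candidate seed.
> 2. For $j=1,\dots,b$:
>    - Send the candidate to the group.
>    - Run Lemma 4.1 in the group on the $j$-th bits of the candidates.
>    - Adopt a candidate received in this iteration whose $j$-th bit equals the result.
> 3. Send the candidate to all $n$ nodes. On receiving a seed from group $a$, record it as $s_a$.
> 4. Send a confirmation to all $n$ nodes. On receiving one from group $a$, *trust* the index $a$.

### 4.2 Analysis

**Lemma 4.2.** *Algorithm 1 takes $O(\sqrt g\log n+\log^2n)$ rounds. For every fixed set of at most $|S|/n^3$ bad seeds, the following hold with probability at least $1-2n^{-2}$.*

1. *All nodes that record $s_a$ record the same seed, and this seed is good.*
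2. *Every live node trusts some index.*
3. *If a live node trusts $a$, then every live node has recorded $s_a$.*

*Proof.* In step 2, the resulting bit belongs to a participant that survived the preceding sending round. Its candidate reached the whole group, so a suitable candidate is always available. Every candidate is thus one of the $n$ initial seeds. All of these are good with probability at least $1-n^{-2}$.

All $Nb$ consensus instances succeed with probability at least $1-n^{-2}$. In that event, induction shows that the live members of a group agree on the first $j$ bits after iteration $j$. This proves item 1.

Some node survives the algorithm, and every live node trusts its group. This gives item 2. A node that sends a confirmation has finished step 3 without crashing, which gives item 3. ∎

### 4.3 Completing the Proof of Theorem 1.1

**Upper bound.** Run Algorithm 1 with $g=\min\{n,\lceil M^{2/3}\rceil\}$. Then apply Theorem 2.1(a) to the $NM$ tasks $(a,j)$. To execute $(a,j)$, a node attempts $(s_a,j)$ if it has recorded $s_a$, and idles otherwise.

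For a trusted index $a$, no executor idles. All tasks of the good seed $s_a$ are therefore completed. Since $\sqrt g=O(M^{1/3})$ and $NM/n=O(M^{1/3}+M/n)$, the stated round bound follows.

**Lower bound.** An $r$-round algorithm makes at most $nr$ attempts, so $r\ge M/n$. Let each state charge the seed of the task that it attempts. Set $W=nr$ and $\kappa=\lceil nr/M\rceil\le2nr/M$. Then
$$2b\kappa r^2\log^2n=O\big(nr^3\log^3n/M\big).$$
If $r\le\epsilon'M^{1/3}/\log n$ for a small constant $\epsilon'$, Corollary 3.4 applies.

Declare its set $\mathcal B$ to be bad. This is allowed because $|\mathcal B|<n\le|S|/n^3$, and it does not affect the execution. A completed seed has effective charge at least $M\ge W/\kappa$. So with probability at least $0.99$, every completed seed is bad. ∎

## 5 Robust Simulation of Randomized Algorithms

### 5.1 Seeded Algorithms and Black-Box Access

A *seeded algorithm* is a family $(\mathcal A_s)_{s\in S}$ of deterministic $T$-round algorithms such that, on each input, at most $|S|/n^3$ of them give an incorrect output. Without faults, it is run by letting node 1 broadcast a random seed.

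Every algorithm in Theorem 1.2 can be put in this form, by Newman's argument [New91]. Assign to each seed an independent sample of all the algorithm's coins. On a fixed input, the expected number of failing seeds is at most $|S|/n^4$. By a Chernoff bound, more than $|S|/n^3$ of them fail with probability at most $2^{-n^3}$. There are only $2^{O(n^2\log n)}$ inputs, so some assignment works for all of them.

A *black-box simulation* of $T$-round seeded algorithms is a single protocol that accesses the algorithm only through *evaluations*. An evaluation specifies a seed, a node, an input for that node, and its received messages. It returns the node's next messages or its output. Evaluations take no time, and each node may make up to $2^{n/8}$ of them. The simulation must store a correct output with probability at least $2/3$, for every seeded algorithm and every input.

### 5.2 Simulation Algorithm

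Let $\tau=\Theta(T^2\log n+T\log^2n)$ be the round bound of Theorem 2.1(b).

> **Algorithm 2: Simulating a seeded algorithm (code for node $v$)**
>
> 1. Run Algorithm 1.
> 2. For $a=1,\dots,N$, reserve $\tau$ rounds and separate memory. If $s_a$ is recorded, take part in the simulation of $\mathcal A_{s_a}$ given by Theorem 2.1(b). Otherwise, stay silent.
> 3. Keep the output shares from any one trusted run.

**Theorem 5.1.** *With probability at least $1-2n^{-2}$, Algorithm 2 stores a correct output. It takes $O((n\tau\log^2n)^{1/3}+\tau)$ rounds if correct outputs are unique, and $O(\sqrt n\log n+\tau)$ rounds in general, for suitable choices of $g$. It is a black-box simulation.*

*Proof.* Call a seed bad if it fails on the given input, and assume the conclusions of Lemma 4.2. All live nodes take part in a trusted run, and they use the same good seed. Every trusted run therefore stores a correct output. Other runs may fail, but they change neither the stored inputs nor the trusted runs.

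If the correct output is unique, all trusted runs store the same codewords. The shares kept in step 3 are then consistent, whichever runs the nodes choose. The total number of rounds is $O(\sqrt g\log n+\lceil n/g\rceil\tau)$. Take $g=\min\{n,\lceil(n\tau/\log n)^{2/3}\rceil\}$.

In general, take $g=n$, so that there is only one run. In both cases the algorithm is accessed only through the polynomially many evaluations made by the simulation of [FG26]. ∎

### 5.3 A Lower Bound for Decision Problems

**Theorem 5.2.** *Every black-box simulation of two-round seeded algorithms for decision problems needs $\Omega(n^{1/3}/\log^{4/3}n)$ rounds.*

*Proof.* Suppose that a simulation takes $r\le\epsilon'n^{1/3}/\log^{4/3}n$ rounds, for a small constant $\epsilon'$. We count in $r$ an extra last round in which the nodes compute their output shares.

**The hard algorithms.** Choose the following secrets independently and uniformly, and denote them collectively by $\xi$:

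- an input $x_j\in\{0,1\}^n$ for each node $j$;
- a bit $m(s,j,i)$ for each seed $s$ and nodes $j,i$;
- a token $t(s,i)$ of $\lceil10\log n\rceil$ bits for each seed $s$ and node $i$.

The vector $(m(s,j,i))_{j\in[n]}$ is called *column* $(s,i)$. For a set $\mathcal G\subseteq S$, define $\mathcal A_s$ as follows.

1. If the input of node $j$ is $x_j$, it sends $m(s,j,i)$ to each node $i$. Otherwise, it sends "fail" to all.
2. If node $i$ received exactly column $(s,i)$, it sends $t(s,i)$ to node 1. Otherwise, it sends "fail".
3. Node 1 outputs $1$ if it received exactly $(t(s,i))_{i\in[n]}$ and $s\in\mathcal G$. Otherwise, it outputs $0$.

For $\mathcal G=\emptyset$, this computes the constant $0$. If $|S\setminus\mathcal G|<n$, it is a seeded algorithm for deciding whether the input is $x=(x_1,\dots,x_n)$.

Every evaluation tests one guess: of an input $x_j$, of a column, or of the $n$ tokens of a seed. We first run the simulation on input $x$ with $\mathcal G=\emptyset$. In this run, guesses of tokens reveal nothing.

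The shares and received messages of a node have at most $2^{C_0rn\log n}$ possible values, for a constant $C_0\ge1$. Let $K=\lceil4C_0r\log n\rceil\le n/2$.

**Claim 5.3.** *Fix the coins of the simulation. With probability $1-o(1)$ over $\xi$, both statements below hold for all prefix crash patterns.*

*(a) Each node correctly guesses fewer than $K$ distinct columns.*

*(b) If an effective state correctly guesses the tokens of $s$, then effective states correctly guess at least $n/2$ distinct columns of $s$.*

*Proof.* For (a), fix a node and a possible value of its shares and received messages. The node is now a fixed machine that makes at most $2^{n/8}$ evaluations. A *discovery* is the first correct guess of some $x_j$ or of some column. Fix a set $J$ of $K$ positions in the sequence of evaluations. We bound the probability that the first $K$ discoveries occur exactly there.

Run the machine as follows. Outside $J$, answer "fail" to every guess of an undiscovered input or column, without looking at that secret. At each position of $J$, check the guess, and stop unless it is a discovery. If $J$ holds the first $K$ discoveries of the real run, this run passes all $K$ checks.

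Distinct columns are disjoint, and discovering an $x_j$ exposes only one entry of each column. At every check, the guessed secret therefore has at least $n-K\ge n/2$ unexposed bits. All checks pass with probability at most $2^{-nK/2}$. A union bound over $J$, the possible values, and the nodes gives
$$n\cdot2^{C_0rn\log n}\cdot2^{nK/8}\cdot2^{-nK/2}=o(1).$$

For (b), fix $x$, all the bits $m(s,j,i)$, and a prefix crash pattern. Execute the effective states one after another, in order of rounds. The other states influence nobody. A token $t(s,i)$ affects this process only after column $(s,i)$ has been guessed correctly.

Consider a guess of the tokens of $s$, made while fewer than $n/2$ of its columns have been found. It is correct with probability at most $2^{-5n\log n}$. There are at most $n2^{n/8}$ guesses, and at most $(r(n+1)+1)^n\le2^{2n\log n}$ prefix patterns. A union bound proves (b). ∎

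**Fooling the simulation.** By averaging, fix $\xi$ so that both parts of the claim hold with probability at least $0.99$ over the coins.

Let a state charge $s$ once for each column $(s,i)$ that its node guesses correctly for the first time in that round. Ignore all but the first $K$ charges of each node. Apply Corollary 3.4 with $W=nK$ and $\kappa=2K$. Its hypothesis holds because $2b\kappa r^2\log^2n=O(r^3\log^4n)$. We obtain a set $\mathcal B$ and an adversary.

With probability at least $0.98$, this adversary succeeds and the claim holds. By (a), no charge is then ignored. By (b), a seed whose tokens are guessed by an effective state has effective charge at least $n/2=W/\kappa$. Every such seed lies in $\mathcal B$.

Now change $\mathcal G$ to $S\setminus\mathcal B$, keeping the input, the coins, and the adversary with its random choices. The correct output changes from $0$ to $1$. An evaluation changes its answer only if it correctly guesses the tokens of a seed outside $\mathcal B$.

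In the event above, no effective state makes such an evaluation. By induction on the rounds, the two executions have the same states and crashes, and the survivors hold the same output shares. These shares cannot encode both answers. The two success probabilities thus sum to at most $1.02<4/3$, a contradiction. ∎

By Theorem 2.1(b), an unconditional version of this bound would give a polynomial separation between randomized and deterministic fault-free algorithms for a decision problem. For search problems, we can drop the black-box assumption.

### 5.4 A Lower Bound for Search Problems

Given $h:\{0,1\}^{n^2}\to S$, define the problem $\mathrm{Avoid}_h$. The input $x$ has $n$ bits per node, and node 1 must output a string $y\in S$ with $y\ne h(x)$. Without faults, a random $y$ fails with probability at most $n^{-6}$.

**Theorem 5.4.** *There is an $h$ for which every crash-resilient algorithm that solves $\mathrm{Avoid}_h$ with probability $2/3$ needs $\Omega(\sqrt n/\log^{3/2}n)$ rounds.*

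*Proof.* Let $r=\lfloor\epsilon'\sqrt n/\log^{3/2}n\rfloor$ for a small constant $\epsilon'$. Take an algorithm $\Pi$ with $r-2$ rounds, and append two rounds. In the first, the nodes broadcast their shares of $y$. In the second, each node broadcasts the string that it decodes. Whenever $\Pi$ stores $y$, all these strings equal $y$.

**Reducing to a finite family.** A node's *transcript* consists of its input shares and the messages that it has prepared and received. Replace $\Pi$ by the protocol in which each node samples its next messages directly from their conditional law given its transcript.

Against an adversary that looks only at transcripts, the two protocols have the same distribution. Indeed, conditioned on all transcripts, the nodes' coins remain independent, and each node's coins are conditioned only on its own transcript.

Next, round these conditional laws to distributions whose probabilities are multiples of $2^{-n^2}$. Call the result $\Pi'$. A node has only $2^{O(n\log n)}$ choices per round. Against any fixed adversary, rounding therefore changes the execution by $o(1)$ in total variation. There are $2^{O(rn\log n)}$ transcripts, so there are at most $2^{2^{O(rn\log n)}}$ possible protocols $\Pi'$.

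**Forcing an output.** For each $\Pi'$ and each input $x$, apply Theorem 3.1 with $k=b$. Let $\phi$ be the decoded string in $\{0,1\}^b$ for states of the last round, and zero for other states. Fix the resulting $z$, and let $y^*_{\Pi'}(x)\in S$ be the indicator vector of its support.

Suppose that the adversary succeeds and all nodes decode the same $y$. Then $z$ is a positive multiple of $y$, so $y=y^*_{\Pi'}(x)$. If $\Pi$ solves $\mathrm{Avoid}_h$, then with probability at least $2/3-0.01-o(1)>0$ this happens with a correct $y$. Hence $y^*_{\Pi'}(x)\ne h(x)$ for every $x$.

**Choosing $h$.** The function $y^*_{\Pi'}$ does not depend on $h$. A uniformly random $h$ differs from it everywhere with probability at most $\exp(-2^{n^2}/|S|)$. Since $rn\log n=o(n^2)$, a union bound over all $\Pi'$ leaves an $h$ that no such algorithm solves. ∎

**Completing the Proof of Theorem 1.2.** Put $\mathcal A$ in seeded form as in Section 5.1. Theorem 5.1 gives both upper bounds, since $\tau=O(T^2\log^2n)$. Theorems 5.2 and 5.4 give the lower bounds. ∎

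## Appendix A: Additional Technical Lemmas

**Proof of Lemma 2.2.** We use the following result [Kla17, Theorem 2.1]. Let a finite group $G$ act smoothly and freely on a compact connected smooth manifold $\mathcal X$. Let it also act by linear isometries on a Euclidean space $\mathcal Y$ of the same dimension. Suppose that some smooth equivariant map $\mathcal X\to\mathcal Y$ has $0$ as a regular value, and that its zero set is one orbit. Then every continuous equivariant map $\mathcal X\to\mathcal Y$ has a zero.

Let $\mathcal X\cong(\mathbb S^k)^{2^\ell-1}$ be the space of antipodal trees. Let $G$ be the automorphism group of the rooted binary tree, which has order $2^{2^\ell-1}$. The action is free: a nontrivial automorphism swaps the two edges below some vertex that it fixes, and their labels differ.

Let $\mathcal Y$ be the space of zero-sum functions from the leaves to $\mathbb R^k$. Its dimension is $k(2^\ell-1)$, and $G$ acts on it by permuting the leaves. A map $F$ defines an equivariant map $\Psi_F:\mathcal X\to\mathcal Y$, which lists the values of $F$ on the branches and subtracts their average. We need a zero of $\Psi_F$.

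Take $F_0(\mathbf v)=\sum_t\pi(v_t)$, where $\pi:\mathbb S^k\to\mathbb R^k$ drops the last coordinate. For an internal vertex $a$, let $v_a$ be the label of its left edge. Let $\chi_a$ be $1$ on the leaves below its left child, $-1$ on those below its right child, and $0$ elsewhere. Then
$$\Psi_{F_0}=\sum_a\pi(v_a)\chi_a .$$
The functions $\chi_a$ form a basis of the real zero-sum functions. So $\Psi_{F_0}$ vanishes exactly when every $v_a$ is a pole. These zeros are regular, since $\pi$ is a local diffeomorphism at the poles. There are $|G|$ of them, so they form one orbit. ∎

**Proof of Lemma 4.1.** In each round, every live member sends its current bit and a fresh fair sign to the group. If more than $2/3$ of the bits that a member receives are equal, it adopts that bit. Otherwise, it adopts $1$ if the received signs have a positive sum, and $0$ if they do not. Unanimity persists once it is reached, which gives the first guarantee.

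Consider a round that starts with $m\ge1$ live members, and let $w$ be a bit held by at least half of them. Call the round *lucky* if the sum of the $m$ signs exceeds $\sqrt m/4$ in the direction that favors $w$. By symmetry and the Paley–Zygmund inequality, this has probability at least $1/8$, conditioned on the past.

Suppose that a lucky round has at most $\sqrt m/4$ crashes. Each survivor receives at least $3m/4$ bits, of which at most $m/2$ differ from $w$. Its received signs also favor $w$. Hence every survivor adopts $w$.

If a lucky round has more crashes, then $\sqrt m$ drops by at least $1/8$. After $8\sqrt g+1$ lucky rounds, the group is therefore unanimous or has no live member. By a Chernoff bound, $O(\sqrt g+\log n)$ rounds suffice for this with probability at least $1-n^{-4}$. ∎
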